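# What Does the Temporal Convolution Tensor Nuclear Norm Predict? A Cross-Fade Law for Smooth and Seasonal Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract**—The *Temporal Convolution Tensor Nuclear Norm* (TCTNN) model is motivated by the smoothness and periodicity of multidimensional time series. Its guarantee, however, requires exact low-rankness, which a trend or a period not dividing the record length typically destroys. We ask what the model predicts for such data and answer in closed form. For a smooth series, the forecast approaches the straight line from the last observation back to the *first* one. We bound the deviation for every history, with an optimal exponent 2/3. For a series with trend and seasonal components of arbitrary real frequencies, the long-horizon forecast approaches a linear cross-fade between the true future and the samples that preceded the record. Both laws hold for every kernel that is long compared with the horizon, without rank or incoherence assumptions. They give the limiting prediction error, which for a sum of sinusoids averages two thirds of the variance, and a correction that removes it. They also give an exact forecast horizon that does not depend on the rank.

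## I. Introduction

Multidimensional time series, such as climate fields and traffic flows, can be predicted by treating future samples as missing entries of a tensor. The TCTNN model of Shu, Li, Jin and Wang [1] fills these entries by minimizing the tensor nuclear norm of $k$ circular time shifts of the record. It is exact up to a horizon determined by the rank and coherence of the shifted copies. Shu et al. also show that smoothness and periodicity make these copies approximately low-rank, and offer this as the reason why the model predicts well.

These statements do not determine the forecast of an ordinary smooth or periodic series. A circular shift joins the end of the record to its beginning. When the two ends do not match, as for a straight line or a sinusoid observed over a fractional number of cycles, the rank is typically full and the guarantee does not apply. It is therefore natural to ask: *what does TCTNN actually predict for the series that motivate it?*

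Let $\mathcal M_1,\dots,\mathcal M_p$ be observed, let $h$ be the horizon and put $t=p+h$. For a smooth trend plus slowly modulated oscillations, and $1\ll h\ll k\le t$, we prove that every minimizer $\mathcal X$ satisfies

$$
\mathcal X_{p+j}=\Big(1-\frac{j}{h+1}\Big)\mathcal M_{p+j}+\frac{j}{h+1}\,\mathcal M_{p+j-t}+o(1),\qquad 1\le j\le h. \tag{1}
$$

Neither sample on the right is given to the model. It extrapolates the record in both directions and blends the two results linearly. Our main contributions are as follows.

- We prove a non-asymptotic *chord law* for every history, in terms of the smoothness indicator of [1], and show that its exponent is optimal.
- We prove a non-asymptotic *cross-fade law* for seasonal series. Its constants do not depend on the number of frequencies, the record length or the spatial dimensions.
- We deduce the limiting mean squared error, a consistent corrected forecast, and exact prediction up to a horizon proportional to $k$ for periodic records that contain whole cycles.

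Section II reviews related works. Section III introduces the framework and the extremal problem behind (1). Section IV gives the prediction theory, and Section V concludes. The proofs are in the supplementary material that follows.

## II. Related Works

### A. Time series prediction via matrix/tensor completion

Gillard and Usevich [2] study exact forecasting by Hankel nuclear norm minimization. Liu and Zhang [3] introduce *Convolution Nuclear Norm Minimization* (CNNM), which coincides with TCTNN for scalar series. Their exact horizon is inversely proportional to the convolution rank. Li et al. [4] give a variant with pre-learned convolution eigenvectors.

That the circular boundary can be harmful is known. Liu [5] points out that low rank generally requires the period to divide the record length and that CNNM handles steep lines poorly, and proposes a learned transform. Zhou et al. [6] replace circular shifts by reflections and prove recovery under random sampling. These works give conditions for recovery and upper bounds on its error. To our knowledge, none identifies the forecast when recovery fails.

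### B. Gap filling and $L^1$ approximation

Cross-fading a forward and a backward extrapolation is an established design in audio restoration [7]. An energy drop inside the gap is also a known artifact of $\ell_1$ audio inpainting [8]. In our setting the cross-fade is not built into the method, and the task is to prove that it emerges.

The proof draws on three existing ideas. The first is certifying a best $L^1$ approximation by a periodic sign function, as in the work of Markov, Favard, Akhiezer, Krein and Sz.-Nagy [9]. The second is the Sylvester-equation approach to perturbations of polar factors [10]. The third is the interpolating polynomial of Candès and Fernandez-Granda [11].

## III. Deterministic Gap Completion

### A. Framework

Let $\mathcal M_1,\dots,\mathcal M_p$ be real tensors of a common shape. Throughout, $t=p+h$, $H=h+1$ and $k\le t$. The TCTNN model is

$$
\min_{\mathcal X}\ \|\mathcal T_k(\mathcal X)\|_\circledast\quad\text{s.t.}\quad \mathcal X_s=\mathcal M_s,\quad 1\le s\le p. \tag{2}
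$$

To define the objective, apply the unitary discrete Fourier transform (DFT) in all spatial modes. This turns $\mathcal X$ into scalar series $x^\nu\in\mathbb C^{\mathbb Z_t}$, called *channels*. Up to a constant factor,

$$
\|\mathcal T_k(\mathcal X)\|_\circledast=\sum_\nu\|T_k(x^\nu)\|_*,\qquad T_k(x)=[x,Sx,\dots,S^{k-1}x],
$$

where $(Sx)_s=x_{s-1}$. This function is convex and invariant under conjugation of $\mathcal X$, so a real minimizer is also a complex minimizer. Hence each channel of a minimizer solves the complex scalar version of (2).

We write $\int$ for integration over the circle against $d\theta/2\pi$, and $|\theta|$ for the distance to $2\pi\mathbb Z$. For a finitely supported sequence, $\hat z(\theta)=\sum_s z_se^{-is\theta}$. The notation $\lesssim$ hides an absolute constant.

### B. The limiting problem

Call $z$ a *gap sequence* if it is supported in $\{1,\dots,h\}$. For a measurable function $G$, set

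$$
\Psi_G(z)=\int\big(|G+\hat z|-|G|\big),\qquad A(z)=\int|\hat z|\ \ge\ \max_j|z_j|.
$$

The first integral is finite even if $G$ is not integrable. A unit step bridged linearly across the gap has increments $\rho=H^{-1}\mathbf 1_{\{1,\dots,H\}}$. Away from $\theta=0$, its Fourier transform is

$$
g(\theta)=g_H(\theta)=\frac{\hat\rho(\theta)}{1-e^{-i\theta}}=\frac{e^{-iH\theta}-1}{4H\sin^2(\theta/2)} .
$$

The function $\sigma=g/|g|$ has period $2\pi/H$. Consequently

$$
\int\bar\sigma\hat z=0\quad\text{for every gap sequence }z, \tag{3}
$$

and so $\Psi_g\ge0$. This classical argument is the source of the linear weights in (1). We need the following quantitative form, which is uniform in $h$.

**Proposition III.1.** *Every gap sequence satisfies $\Psi_g(z)\gtrsim A(z)^2/(1+A(z))$.*

It remains to connect $\Psi$ with the nuclear norm. A direct comparison of objective values is not accurate enough, because a few singular values of $T_k(x)$ can be arbitrarily large compared with the step. We instead identify a subgradient by testing it on windowed exponentials from which the dominant frequencies have been filtered out (Lemmas 4–6).

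## IV. Multidimensional Time Series Prediction

**Definition IV.1 (Cross-fade).** Consider any decomposition of the history

$$
\mathcal M_s=\sum_{\ell=1}^r\mathcal A_{\ell,s}e^{i\omega_\ell s}+\mathcal N_s,\qquad 1\le s\le p,
$$

with complex envelopes $\mathcal A_{\ell,s}$ and frequencies that are distinct modulo $2\pi$. Let $\Delta=\min_{\ell\ne\ell'}|\omega_\ell-\omega_{\ell'}|$, with $\Delta=\infty$ if $r=1$. Define the *mismatch* and the *roughness* by

$$
J=\sum_\ell\|\mathcal A_{\ell,1}-e^{i\omega_\ell t}\mathcal A_{\ell,p}\|_F,\qquad
\eta=\sum_\ell\Big(\sum_{s<p}\|\mathcal A_{\ell,s+1}-\mathcal A_{\ell,s}\|_F^2\Big)^{1/2},
$$

and put

$$
\varepsilon=\sqrt H\,\big(\eta+J/\sqrt k\big)+\|\mathcal N\|_F .
$$

The *cross-fade* is

$$
\mathcal C_{p+j}=\sum_\ell\Big[\Big(1-\frac jH\Big)\mathcal A_{\ell,p}e^{i\omega_\ell(p+j)}+\frac jH\mathcal A_{\ell,1}e^{i\omega_\ell(p+j-t)}\Big],
$$

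and $\operatorname{dev}(\mathcal X)=\max_{1\le j\le h}\|\mathcal X_{p+j}-\mathcal C_{p+j}\|_F$.

The decomposition is used only in the analysis. Below, $c_0,c_1,C_0$ are positive absolute constants.

### A. Prediction under smoothness

Every history has the trivial decomposition $r=1$, $\omega_1=0$, $\mathcal N=0$. Then $J=\|\mathcal M_1-\mathcal M_p\|_F$, the roughness $\eta$ is the smoothness indicator of [1] evaluated on the history, and the cross-fade is the chord

$$
\mathcal C_{p+j}=\mathcal M_p+\frac jH(\mathcal M_1-\mathcal M_p).
$$

**Theorem IV.1 (Chord law).** *Suppose that $r=1$, $\mathcal N=0$ and $H\le c_0k$. Then every minimizer of (2) satisfies*

$$
\operatorname{dev}(\mathcal X)\lesssim J^{1/3}\varepsilon^{2/3}+\varepsilon .
$$

For the trivial decomposition, $J\le\sqrt t\,\eta$. With the kernel size $k=t/2$ recommended in [1], $\varepsilon$ is therefore comparable to $\sqrt H\eta$. For example, the forecast of the rising line $\mathcal M_s=s/t$ is the falling line $1-j/H$, up to $O((H/t)^{1/3})$. The next result shows that the exponent $2/3$ cannot be increased.

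**Theorem IV.2 (Sharpness).** *Let $h\ge2$ and $0<\lambda\le c_1$. For all sufficiently large $k$ and all $t\ge k$, there is a real scalar history whose trivial decomposition has $\frac12\le J\le2$ and $\varepsilon\lesssim\lambda^{3/2}$, while every minimizer has $\operatorname{dev}(\mathcal X)\ge\lambda/4$.*

### B. Prediction under periodicity

**Theorem IV.3 (Cross-fade law).** *Suppose that $H\le c_0k$ and $H\Delta\ge C_0$. Then every minimizer of (2) satisfies*

$$
\operatorname{dev}(\mathcal X)\lesssim J^{3/5}\varepsilon^{2/5}+\varepsilon+\frac{J}{\sqrt{H\Delta}} .
$$

The bound involves the amplitudes only through their variation and their mismatch. It determines the prediction error to leading order.

**Corollary IV.1 (Limiting error).** *Let $\mathcal M_s=\sum_{\ell=1}^r\mathcal F_\ell(s/t)e^{i\omega_\ell s}$ be real for $|s|\le t$, with fixed distinct frequencies and fixed Lipschitz functions $\mathcal F_\ell$ on $[-1,1]$. Suppose that $h/k\to0$, and that $h\to\infty$ if $r\ge2$. Then (1) holds uniformly in $j$, and*

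$$
\frac1h\sum_{j=1}^h\|\mathcal X_{p+j}-\mathcal M_{p+j}\|_F^2=\frac{2h+1}{6(h+1)}\sum_\ell\|\mathcal F_\ell(0)-e^{i\omega_\ell t}\mathcal F_\ell(1)\|_F^2+o(1). \tag{4}
$$

Thus TCTNN is asymptotically exact precisely when the mismatch of every component tends to zero. No choice of $k\gg h$ changes the limiting error.

For constant envelopes and $h\to\infty$, the error is

$$
\tfrac43\sum_\ell\|\mathcal F_\ell\|_F^2\sin^2(\omega_\ell t/2)+o(1).
$$

Its long-run average over record lengths is two thirds of the variance $\sum_{\omega_\ell\ne0}\|\mathcal F_\ell\|_F^2$. For a sinusoid with a half-integer number of cycles, it is four thirds of the variance, which is worse than predicting zero.

### C. Consistent and exact prediction

The unwanted term in (1) is a past sample, so it can be measured and removed.

**Corollary IV.2 (Correction).** *In the setting of Corollary IV.1, suppose that the $h$ earliest available samples $\mathcal M_{1-h},\dots,\mathcal M_0$ are withheld from (2). Then, uniformly for $1\le j\le H/2$,*

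$$
\frac{H\mathcal X_{p+j}-j\mathcal M_{j-h}}{H-j}=\mathcal M_{p+j}+o(1).
$$

The correction needs one run of TCTNN at twice the desired horizon. It requires no knowledge of the trend or the frequencies.

**Corollary IV.3 (Exact horizon).** *Let $\mathcal M_s=\sum_\ell\mathcal A_\ell e^{i\omega_\ell s}$, where $\omega_\ell t\in2\pi\mathbb Z$ and $\lfloor c_0k\rfloor\Delta\ge C_0$. Then $\mathcal M$ is the unique solution of (2) for every $h<\lfloor c_0k\rfloor$.*

### D. Comparison with existing guarantees

Corollary IV.3 covers every series whose period $\tau$ divides $t$ and is at most a small constant times $k$. A generic series of this kind has rank $\tau$ in every channel. For $k=t/2$, the horizon guaranteed in [1] is then $O(k/\tau^2)$, and that of [3] for scalar series is $O(k/\tau)$. Ours is of order $k$. For the full kernel $k=t$, rank-independent recovery under separation already follows from [11]. Theorems IV.1 and IV.3 apply in addition to full-rank records, where (4) gives the value of the error.

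## V. Conclusion and Future Directions

On smooth and seasonal series, TCTNN cross-fades from the future into the period preceding the record. This describes its boundary bias in closed form and shows how to remove it.

The results have limits. We have not computed the absolute constants, so the theorems make no numerical claim about records as short as those tested in [1]. The exponents in Theorem IV.3 are not claimed to be optimal. It remains open to find the limiting forecast when $h$ is comparable to $k$, when the horizon does not resolve the frequencies, or when noise dominates the mismatch.

## Supplementary Material

Put $\nabla=I-S$, $m(\theta)=1-e^{-i\theta}$ and $u^\theta_s=u_se^{is\theta}$. Unmarked norms of sequences are Euclidean. A finitely supported sequence on $\mathbb Z$ is placed on $\mathbb Z_t$ by periodization. All supports below lie in intervals of length at most $2t$, so this increases norms by at most $\sqrt2$. Parseval's identity gives

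$$
\int\|w*u^\theta\|^2=\|w\|^2\|u\|^2 \tag{5}
$$

for $w$ on $\mathbb Z_t$ and $u$ on $\mathbb Z$. For $w,u$ on $\mathbb Z$, expanding the convolution gives

$$
\|w*u^\theta-\hat w(\theta)u^\theta\|=\Big\|\sum_sw_se^{-is\theta}(S^su-u)\Big\|. \tag{6}
$$

We use Bernstein's inequality $\|f'\|\le N\|f\|$ for trigonometric polynomials of degree $N$, in both $L^1$ and $L^\infty$.

### A. Auxiliary estimates

**Lemma 1.** *Let $z$ be a gap sequence and $A=A(z)$.*

*(a) A Hilbert-space-valued sequence $W$ supported in $[-2H,2H]$ satisfies $\int\|\hat W\|\lesssim\sqrt H\|\nabla W\|$.*

*(b) For finitely supported $u$, we have $\int\|z*u^\theta-\hat z(\theta)u^\theta\|\lesssim H\|\nabla u\|A$.*

*(c) For arcs $I$ of length at most $4\pi/H$ whose centers are $2\pi/H$-separated, $\sum_I\max_I(|\hat z|+|\hat z'|/H)\lesssim HA$.*

*Proof.* (a) Apply Cauchy–Schwarz with the weight $1+H^2|m|^2$. Its reciprocal has integral $O(1/H)$, and $\|W\|\lesssim H\|\nabla W\|$.

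(b) Let $\psi$ be the trapezoid equal to one on $[-H,H]$ and zero outside $(-2H,2H)$. Put $W_s=\psi_s(S^su-u)$. Since $z=z\psi$, the vector on the right of (6), with $w=z$, is the convolution of $\hat z$ and $\hat W$ on the circle. Each increment of $W$ has norm at most $3\|\nabla u\|$. Now apply (a).

(c) Enlarge each arc to length $4\pi/H$. The enlarged arcs have bounded overlap, and $\max_I|f|\lesssim H\int_I|f|+\int_I|f'|$. Sum this for $f=\hat z$ and $f=\hat z'/H$, and use Bernstein's inequality. ∎

Let $\theta_n=2\pi n/H$ for $-H/2<n\le H/2$, and let $I_n$ be the arc of radius $\pi/H$ about $\theta_n$. The formula for $g$ gives $|g(\theta)|\lesssim 1/(H|\theta|^2)$ everywhere and $|g(\theta)|\gtrsim1/|\theta|$ on $I_0$. On $I_n$ with $n\ne0$ it gives

$$
|\theta|\asymp\frac{|n|}H,\qquad |g|+\frac{|g'|}H\lesssim\frac H{n^2},\qquad |g(\theta)|\gtrsim\frac{H^2}{n^2}|\theta-\theta_n|. \tag{7}
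$$

**Lemma 2.** *There are nonnegative trigonometric polynomials $\chi_0,\dots,\chi_r$ of degree at most $L\lesssim1/\Delta$ that sum to one and satisfy $1-\chi_\ell(\theta)\le L^2|\theta-\omega_\ell|^2$ for $\ell\ge1$.*

*Proof.* For $r=1$, take $\chi_1=1$, $\chi_0=0$ and $L=0$. Otherwise let $N=\max(128,\lceil4\pi/\Delta\rceil)$. By [11, Proposition 2.1], if $N\ge128$ and $\Delta\ge4\pi/N$, any unimodular values at the $\omega_\ell$ are interpolated by a trigonometric polynomial of degree at most $N$ and modulus at most one.

Choose such a polynomial $P_v$ for each $v\in\{\pm1\}^r$, and set

$$
\chi_\ell=\Big|2^{-r}\sum_vv_\ell P_v\Big|^2,\qquad L=2N.
$$

Then $\chi_\ell(\omega_\ell)=1$, and Bessel's inequality on $\{\pm1\}^r$ gives $\chi_0:=1-\sum_{\ell\ge1}\chi_\ell\ge0$. Finally, $\chi_\ell'(\omega_\ell)=0$ and $|\chi_\ell''|\le L^2$. ∎

Fix $C_0\ge2\pi$ so that $H\Delta\ge C_0$ implies $L\le H$. We assume $H\Delta\ge C_0$ from now on, which is automatic for $r=1$. Put $\gamma=\sqrt{L/H}\le1$.

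### B. Growth of the limiting functional

*Proof of Proposition III.1.* Write $\Psi=\Psi_g(z)$, $A=A(z)$ and $b=g+\hat z$. By (3), $\Psi=\int\phi$, where $\phi=|b|-\operatorname{Re}\bar\sigma b\ge0$. Define

$$
\Psi_n=\int_{I_n}\phi,\qquad\beta_n=\frac{\hat z(\theta_n)}H,\qquad\zeta_n=\frac1H\max_{I_n}\Big(|\hat z|+\frac{|\hat z'|}H\Big).
$$

Lemma 1(c) gives $\sum\zeta_n\lesssim A$.

*Step 1: values at the zeros of $g$.* Fix $n\ne0$. Put $f(u)=ie^{iHu/2}b(\theta_n+u)$ and $M_n=\max_{I_n}(|b|+|b'|/H)$. For $0<|u|\le\pi/H$ we have $(\bar\sigma b)(\theta_n+u)=\operatorname{sgn}(u)f(u)$ and $|f'(u)|\le HM_n$. Hence, for $u>0$,

$$
\phi(\theta_n+u)+\phi(\theta_n-u)\ge2|f(0)|-4uHM_n.
$$

Integrating over $0<u\le|f(0)|/(4HM_n)\le1/(4H)$ gives $\Psi_n\gtrsim|f(0)|^2/(HM_n)$. Now $|f(0)|=H|\beta_n|$, and $M_n\lesssim H(n^{-2}+\zeta_n)$ by (7). Therefore

$$
|\beta_n|^2\lesssim\Psi_n(n^{-2}+\zeta_n). \tag{8}
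$$

*Step 2: splitting $z$.* Fourier inversion on $\mathbb Z_H$, together with $z_0=0$, gives

$$
z_j=\sum_{n\ne0}\beta_n(e^{ij\theta_n}-1),\qquad0\le j\le H. \tag{9}
$$

Write $z$ as a sum of gap sequences $z^{(1)}+z^{(2)}$, where $z^{(1)}$ collects the terms with $\zeta_n\le n^{-2}$. By orthogonality and (8),

$$
\|\nabla z^{(1)}\|^2=H\sum_{\zeta_n\le n^{-2}}|\beta_nm(\theta_n)|^2\lesssim\Psi/H.
$$

Lemma 1(a) then gives $A(z^{(1)})\lesssim\sqrt\Psi$. For the other part, $\max_j|z^{(2)}_j|\lesssim\sum\sqrt{\Psi_n\zeta_n}\lesssim\sqrt{\Psi A}$, so $\|z^{(2)}\|\lesssim\sqrt{H\Psi A}$. Use Cauchy–Schwarz on $|\theta|\le a/H$ and the decay of $g$ elsewhere:

$$
\int\min(|\hat z^{(2)}|,|g|)\lesssim\inf_{a>0}\big(\sqrt{a\Psi A}+1/a\big)\lesssim(\Psi A)^{1/3}.
$$

*Step 3: conclusion.* Integrating $|g+\hat z|-|g|\ge|\hat z|-2\min(|\hat z|,|g|)$ yields

$$
A\lesssim\Psi+\sqrt\Psi+(\Psi A)^{1/3}.
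$$

Thus $\Psi\gtrsim\min(A,A^2)$. ∎

**Lemma 3.** *Let $G=\sum_{\ell=1}^rG_\ell$, where $G_\ell=J_\ell\,g(\cdot-\omega_\ell)$ and $J_\ell\in\mathbb C$. Put $J=\sum|J_\ell|$. Every gap sequence satisfies, with $A=A(z)$ and $0/0=0$,*

$$
\frac{A^2}{J+A}\le C\,\Psi_G(z)+C'J\gamma^2,
$$

*where $C,C'$ are positive absolute constants.*

*Proof.* Put $J_0=0$ and $G_0=0$. By Lemma 2 and the decay of $g$,

$$
\sum_{\ell=0}^r\int|\chi_\ell G-G_\ell|\le2\sum_{\ell=1}^r\int(1-\chi_\ell)|G_\ell|\lesssim J\int\frac{\min(1,L^2|\theta|^2)}{H|\theta|^2}\lesssim J\gamma^2.
$$

Since the $\chi_\ell$ are nonnegative and sum to one,

$$
\Psi_G(z)=\sum_{\ell=0}^r\int\big(|G_\ell+\chi_\ell\hat z|-|G_\ell|\big)+O(J\gamma^2). \tag{10}
$$

Let $\tilde g=e^{iL\theta}g_{H+2L}$ be the ramp for the enlarged gap $\{1-L,\dots,h+L\}$. Both $\chi_\ell\hat z$ and $g-\tilde g$ are transforms of sequences supported in this gap.

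The identity $\sin^{-2}(\theta/2)=4\sum_{n\in\mathbb Z}(\theta+2\pi n)^{-2}$ shows that $|g_H|$ is the periodization of $f(Hu/2)/|u|$, where $f(u)=|\sin u/u|$ on $\mathbb R$. Frullani's integral therefore gives

$$
\int(|g|-|\tilde g|)=\frac1\pi\log\Big(1+\frac{2L}H\Big)\le\gamma^2.
$$

Proposition III.1 for the enlarged gap now implies $\int|g-\tilde g|\lesssim\gamma$.

Put $B_\ell=\int|\chi_\ell\hat z+J_\ell(g-\tilde g)(\cdot-\omega_\ell)|$ and $B=\sum_{\ell=0}^rB_\ell$. Apply Proposition III.1 again, translated, modulated and scaled, with base function $J_\ell\tilde g(\cdot-\omega_\ell)$. It shows that the $\ell$-th integral in (10) is at least

$$
\frac{cB_\ell^2}{|J_\ell|+B_\ell}-|J_\ell|\gamma^2
$$

for an absolute $c\in(0,1]$. This is immediate when $J_\ell=0$. By Cauchy–Schwarz, the fractions sum to at least $c\Phi(B)$, where $\Phi(s)=s^2/(J+s)$.

Finally, $A=\sum_\ell\int|\chi_\ell\hat z|\le B+O(J\gamma)$. The function $\Phi$ is increasing and satisfies $\Phi(s+s')\le2\Phi(s)+2\Phi(s')$. Hence $\Phi(A)\le2\Phi(B)+O(J\gamma^2)$. ∎

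### C. From the nuclear norm to the limiting functional

Identify $\mathbb C^k$ with the sequences supported in $[0,k-1]$, so that $T_k(x)v=x*v$.

**Lemma 4.** *Let $Y$ be a subgradient of the nuclear norm at $T_k(x)$. For $v\in\mathbb C^k$ and $b\in\mathbb C\setminus\{0\}$,*

$$
\|Yv-\operatorname{sgn}(b)v\|\le2\|x*v-bv\|/|b|.
$$

*Proof.* Let $T=T_k(x)=U\Sigma V^*$ be a compact singular value decomposition. Then $Y=UV^*+W$ with $U^*W=0$, $WV=0$ and $\|Y\|\le1$. For $P=U\Sigma U^*$ we have $PY=T$ and $YT^*=P$. With $u=\operatorname{sgn}(b)v\in\mathbb C^{\mathbb Z_t}$, this gives

$$
(P+|b|I)(Yv-u)=(Tv-|b|u)-Y(T^*u-|b|v).
$$

The first bracket is $Zv$, where $Z$ is the circulant operator $w\mapsto x*w-bw$. The second is a restriction of $\operatorname{sgn}(b)Z^*v$. Since $Z$ is normal, both have norm at most $\|Zv\|$. The claim follows from $P\succeq0$. ∎

We next construct the test vectors. Fix

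$$
(H/k)^{1/3}\le\delta\le1/5,\qquad K=\lceil H/\delta\rceil, \tag{11}
$$

so that $H\le K\le2\delta^2k<k/12$. Define a filter $q$ by

$$
\hat q(\theta)=1-\sum_{\ell=1}^r\chi_\ell(\theta)\left(\frac{\sin(K(\theta-\omega_\ell)/2)}{K\sin((\theta-\omega_\ell)/2)}\right)^2.
$$

It is supported in $[-2K,2K]$ and satisfies $0\le\hat q\le1$ and $\hat q(\omega_\ell)=0$. Moreover, $\hat q\ge3/4$ on

$$
\Gamma=\{\theta:|\theta-\omega_\ell|\ge2\pi/K\text{ for all }\ell\}.
$$

We use three windows:

- $o$ is the indicator of $[0,k-1]$.
- $\varphi$ is the trapezoid equal to one on $[3K,k-1-3K]$, with ramps of length $K$.
- $\varphi_+$ is the trapezoid equal to one on $[0,k-1]$, with ramps of length $K$.

Thus $\|\nabla\varphi\|^2=\|\nabla\varphi_+\|^2=2/K$. The test vector $v_\theta=q*\varphi^\theta$ lies in $\mathbb C^k$ and equals $\hat q(\theta)o^\theta$ on $[5K,k-1-5K]$. Its other entries depend on $O(K)$ entries of $\varphi^\theta$, and convolution with $q$ is a contraction. Hence

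$$
\|v_\theta-\hat q(\theta)o^\theta\|+\|\varphi_+-o\|\lesssim\sqrt K\lesssim\delta\sqrt k. \tag{12}
$$

From now on, relabel time cyclically so that the missing indices are $1,\dots,h$. This only permutes the rows of $T_k$.

**Lemma 5.** *Let $x^\circ$ agree with a scalar history, and let $x=x^\circ+z$ be a minimizer. For any measurable $G$, put $R(\theta)=k^{-1/2}\|x^\circ*v_\theta-G(\theta)v_\theta\|$. Then*

$$
\Psi_G(z)\lesssim\delta A(z)+\int_\Gamma R\,\min\Big(1,\frac{|\hat z|}{|G|}\Big),
$$

*where the minimum is one if $G=0$.*

*Proof.* Write $A=A(z)$. By optimality, there is a subgradient $Y$ at $T_k(x)$ with $\operatorname{Re}\operatorname{tr}(Y^*T_k(z))=0$. Define $y(\theta)=k^{-1}(o^\theta)^*Yo^\theta$, so that $|y|\le1$. Comparing columns shows that

$$
T_k(z)=\int(z*\varphi_+^\theta)(o^\theta)^*.
$$

By Lemma 1(b) and (12), replacing $z*\varphi_+^\theta$ with $\hat z(\theta)o^\theta$ changes this matrix by $O(\delta kA)$ in nuclear norm. Consequently

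$$
\Big|\operatorname{Re}\int\bar y\hat z\Big|\lesssim\delta A. \tag{13}
$$

Put $b=G+\hat z$, $R_z=k^{-1/2}\|z*v_\theta-\hat zv_\theta\|$ and $\kappa=3(R+R_z)$. Lemma 1(b) gives $\int R_z\lesssim HA/\sqrt{Kk}\lesssim\delta A$. For $\theta\in\Gamma$ with $b\ne0$, Lemma 4 and (12) give

$$
|y-\operatorname{sgn}b|\le O(\delta)+\kappa/|b|.
$$

There is thus a point $y_1$ on the segment from $y$ to $\operatorname{sgn}b$ with

$$
|y_1|\le1,\qquad|y-y_1|\lesssim\delta,\qquad|b|\,|y_1-\operatorname{sgn}b|\le\kappa.
$$

If $b=0$, take $y_1=y$. In all cases,

$$
\operatorname{Re}\bar y_1\hat z=\operatorname{Re}\bar y_1b-\operatorname{Re}\bar y_1G\ge|b|-|G|-\kappa.
$$

If $|\hat z|<|G|/2$, then $|b|>|G|/2$, and also

$$
\operatorname{Re}\bar y_1\hat z\ge\operatorname{Re}\big(\overline{\operatorname{sgn}b}\,\hat z\big)-\kappa\frac{|\hat z|}{|b|}\ge|b|-|G|-2\kappa\frac{|\hat z|}{|G|}.
$$

On $\Gamma$ we therefore have

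$$
|b|-|G|\le\operatorname{Re}\bar y\hat z+O(\delta)|\hat z|+2\kappa\min(1,|\hat z|/|G|).
$$

Off $\Gamma$, use $|b|-|G|\le\operatorname{Re}\bar y\hat z+2|\hat z|$. Lemma 1(c) gives $\int_{\Gamma^c}|\hat z|\lesssim HA/K\le\delta A$. Integrating and applying (13) finishes the proof. ∎

Now take a scalar decomposition as in Definition IV.1. Let $c_\ell\in\mathbb C^{\mathbb Z_t}$ be its $\ell$-th component, completed by that component's cross-fade. With $D_\ell=I-e^{i\omega_\ell}S$, direct subtraction gives

$$
D_\ell c_\ell=J_\ell\rho^{\omega_\ell}+d_\ell,\qquad\|d_\ell\|=\eta_\ell. \tag{14}
$$

Here $|J_\ell|$ and $\eta_\ell$ are the $\ell$-th summands of $J$ and $\eta$. The first term consists of the $H$ increments across the gap, and $d_\ell$ of the $p-1$ increments inside the history. Define $G_\ell$ as in Lemma 3.

**Lemma 6.** *The residual $R_\ell=k^{-1/2}\|c_\ell*v_\theta-G_\ell(\theta)v_\theta\|$ satisfies*

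$$
\int|\theta-\omega_\ell|^2R_\ell^2\lesssim\eta_\ell^2+|J_\ell|^2/k.
$$

*Proof.* Omit the subscript on $c,d,D,\omega$. The product rule

$$
D\varphi^\theta=m(\theta-\omega)\varphi^\theta+e^{-i(\theta-\omega)}(\nabla\varphi)^\theta
$$

and (14) give

$$
\begin{aligned}
m(\theta-\omega)\,(c*v_\theta-G_\ell v_\theta)={}&(d*q)*\varphi^\theta+J_\ell\,q*\big(\rho^\omega*\varphi^\theta-\widehat{\rho^\omega}(\theta)\varphi^\theta\big)\\
&-e^{-i(\theta-\omega)}(c*q)*(\nabla\varphi)^\theta.
\end{aligned}
$$

We integrate the squared norm of each term. By (5), the first contributes at most $k\eta_\ell^2$. By (6) and Parseval's identity, the second contributes at most a constant times

$$
|J_\ell|^2H^{-2}\sum_{s=1}^Hs^2\|\nabla\varphi\|^2\lesssim|J_\ell|^2.
$$

By (5), the third contributes $2\|c*q\|^2/K$. Since $\hat q(\omega)=0$, we can write $q=Dq_1$ with $q_1$ supported in $[-2K,2K]$. Bernstein's inequality gives $|\hat q_1(\theta)|\lesssim\min(K,1/|\theta-\omega|)$. Hence

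$$
\|c*q\|=\|(J_\ell\rho^\omega+d)*q_1\|\lesssim|J_\ell|\sqrt K+K\eta_\ell.
$$

The total is $O(k\eta_\ell^2+|J_\ell|^2)$. Divide by $k$ and use $|m(\theta)|\asymp|\theta|$. ∎

### D. Proofs of Theorems IV.1 and IV.3

*Scalar series.* Let $x^\circ$ be $\sum c_\ell$ plus the remainder $\mathcal N$, the latter extended by zero. Let $G=\sum G_\ell$, and let $x^\circ+z$ be a minimizer. Its deviation is at most $A=A(z)$.

Since $\int_\Gamma|\theta-\omega_\ell|^{-2}\lesssim K\lesssim H/\delta$, Lemma 6 and Cauchy–Schwarz give

$$
\int_\Gamma R_\ell\lesssim\sqrt{H/\delta}\,\big(\eta_\ell+|J_\ell|/\sqrt k\big).
$$

By (5), the remainder adds at most $\|\mathcal N\|_F$ to $\int R$. Lemmas 3 and 5 now yield, for an absolute $C_1$,

$$
\frac{A^2}{J+A}\le C_1\big(\delta A+\varepsilon\delta^{-1/2}+J\gamma^2\big). \tag{15}
$$

If $r=1$, $\mathcal N=0$ and $J>0$, we can retain the weight in Lemma 5. Translate the frequency variable by $\omega_1$, and let $H\zeta_n$ be the maximum of $|\hat z|$ on $I_n$. Use the lower bounds on $g$ in and before (7), together with

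$$
\int_{\mathbb R}\min(1,a/|u|)^2\,du=\int_{\mathbb R}u^{-2}\min(1,a|u|)^2\,du=4a.
$$

For every $n$, including zero, these give

$$
\int_{I_n}|\theta|^{-2}\min\Big(1,\frac{|\hat z|}{J|g|}\Big)^2\lesssim\frac{H\zeta_n}J.
$$

The sum over $n$ is $O(HA/J)$ by Lemma 1(c). Since $\gamma=0$ here, Cauchy–Schwarz and Lemmas 3, 5 and 6 give

$$
\frac{A^2}{J+A}\lesssim\delta A+\varepsilon\sqrt{A/J}. \tag{16}
$$

Set $\delta_0=\min(1/5,1/(4C_1))$ and $c_0=\delta_0^3$. If $A\ge J$, then (15) with $\delta=\delta_0$ gives $A\lesssim\varepsilon+J\gamma^2$, which suffices for both theorems.

Otherwise put $a=A/J<1$ and $\delta=(\varepsilon/J)^\alpha$, where $\alpha=2/3$ for Theorem IV.1 and $\alpha=2/5$ for Theorem IV.3. If $\delta>\delta_0$, then $a\lesssim\delta$ trivially. If $\delta\le\delta_0$, then (11) holds because $\varepsilon/J\ge\sqrt{H/k}$. Inequalities (16) and (15) become, respectively,

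$$
a^2\lesssim\delta a+\delta^{3/2}\sqrt a,\qquad a^2\lesssim\delta a+\delta^2+\gamma^2.
$$

They imply $a\lesssim\delta$ and $a\lesssim\delta+\gamma$. In all cases,

$$
A\lesssim J^{1-\alpha}\varepsilon^\alpha+\varepsilon+J\gamma. \tag{17}
$$

*Tensor series.* Apply (17) to each channel, with its own quantities $J^\nu$ and $\varepsilon^\nu$. By Parseval's identity and Minkowski's inequality, their $\ell_2$ norms over $\nu$ are at most $J$ and $\varepsilon$. By Hölder's inequality, the $\ell_2$ norm of $(J^\nu)^{1-\alpha}(\varepsilon^\nu)^\alpha$ is at most $J^{1-\alpha}\varepsilon^\alpha$. Since $\operatorname{dev}(\mathcal X)^2\le\sum_\nu A(z^\nu)^2$ and $\gamma\lesssim(H\Delta)^{-1/2}$, both theorems follow. ∎

### E. Proof of Theorem IV.2

We perturb $g$ without changing its sign. Put $\vartheta=2\pi/H\le2\pi/3$, and let $u$ be the gap sequence $u_j=\sin(j\vartheta)$. Then $\max_j|u_j|\ge1/2$. The three-term recurrence for the sine gives

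$$
(2\cos\theta-2\cos\vartheta)\hat u(\theta)=\sin\vartheta\,(1-e^{-iH\theta}).
$$

Hence $\hat u=Qg$, where $Q$ is real and even, with

$$
Q(\theta)=\frac{2H\sin\vartheta\sin^2(\theta/2)}{\cos\vartheta-\cos\theta},\qquad|Q(\theta)|\lesssim\frac{|\theta|}{\big||\theta|-\vartheta\big|}.
$$

Let $\operatorname{clip}$ denote truncation to $[-\frac12,\frac12]$, and define

$$
G=g\,\big(1+\operatorname{clip}(\lambda Q)\big),\qquad E=G-g-\lambda\hat u.
$$

The function $G$ has sign $\sigma$, is continuous away from zero, and vanishes at each $\theta_n$ with $n\ne0$. The function $E$ is continuous, satisfies $E(-\theta)=\overline{E(\theta)}$, and has $|E|\le\lambda|\hat u|\le\lambda H$. For small $c_1$, it is supported where $\big||\theta|-\vartheta\big|\lesssim\lambda/H$. Therefore

$$
\int|E|\lesssim\lambda^2,\qquad\int|mE|^2\lesssim\lambda^3/H.
$$

Let $w$ be the real sequence on $\mathbb Z_t$ whose unnormalized DFT is $E$ on the grid $2\pi\mathbb Z/t$. Convergence of Riemann sums gives $\max|w_s|\lesssim\lambda^2$ and $\|\nabla w\|^2\lesssim\lambda^3/H$ for large $t$.

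Let $c$ be a real cyclic sequence with $\nabla c=\rho-1/t$. It is the chord completion of a linear history with mismatch $1-H/t$ and roughness at most $t^{-1/2}$. We take the history of

$$
x^\circ=c+\lambda u+w.
$$

For large $k$, it has $J=1-H/t+O(\lambda^2)$ and $\varepsilon\lesssim\lambda^{3/2}$. The completion $x^\circ$ deviates from its chord by at least $\lambda/2-O(\lambda^2)\ge\lambda/3$. It remains to show that minimizers $x^\circ+z$ have $z\to0$ along every sequence with $t\ge k\to\infty$.

By Theorem IV.1, these $z$ are bounded. Fix $\delta\in(0,1/5]$ and apply Lemma 5 with $r=1$, $\omega_1=0$ and the present $G$. By Lemma 6, the residual of $c$ relative to $g$ tends to zero in $L^1(\Gamma)$. Put $P=\lambda\hat u+E$. The squared residual of $\lambda u+w$ relative to $P$ is at most

$$
\frac1{kt}\sum_{\xi}|P(\xi)-P(\theta)|^2\,|\hat\varphi(\xi-\theta)|^2,
$$

where $\xi$ runs over the $t$ grid points. The weights $|\hat\varphi(\xi-\theta)|^2/(kt)$ sum to at most one. Since $|\hat\varphi(\theta)|\le\pi/|\theta|$, those with $|\xi-\theta|\ge a$ sum to at most $\pi^2/(ka^2)$. As $P$ is continuous, this residual tends to zero uniformly.

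Every limit point $z$ thus satisfies $\Psi_G(z)\lesssim\delta A(z)$ for all $\delta$, so $\Psi_G(z)\le0$. By (3),

$$
\Psi_G(z)=\int\big(|G+\hat z|-\operatorname{Re}\bar\sigma(G+\hat z)\big).
$$

It follows that $\bar\sigma(G+\hat z)\ge0$ almost everywhere. At each $\theta_n$ with $n\ne0$, the function $G+\hat z$ is continuous and the one-sided limits of $\sigma$ are opposite. Hence $\hat z(\theta_n)=0$, and (9) gives $z=0$. ∎

### F. Proofs of the corollaries

For Corollary IV.1, take $\mathcal A_{\ell,s}=\mathcal F_\ell(s/t)$ and $\mathcal N=0$. Then $J=O(1)$ and $\eta=O(t^{-1/2})$, so $\varepsilon\to0$. Theorem IV.3 gives $\operatorname{dev}(\mathcal X)\to0$. The envelopes change by $O(H/t)$ over $H$ steps, which proves (1). In particular,

$$
\mathcal X_{p+j}-\mathcal M_{p+j}=\frac jH\sum_\ell e^{i\omega_\ell(j-h)}\big(\mathcal F_\ell(0)-e^{i\omega_\ell t}\mathcal F_\ell(1)\big)+o(1).
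$$

Square and average over $j$. The diagonal terms have coefficient $h^{-1}\sum_j(j/H)^2=(2h+1)/(6H)$. By summation by parts, each cross term is $O(1/(h\Delta))$. This proves (4).

Corollary IV.2 follows by solving (1) for $\mathcal M_{p+j}$, since $p+j-t=j-h$ and $H/(H-j)\le2$.

For Corollary IV.3, first take $H=\lfloor c_0k\rfloor$. Then $J=\varepsilon=0$ and the cross-fade equals $\mathcal M$, so Theorem IV.3 makes $\mathcal M$ the unique minimizer. Reducing $h$ with $t$ fixed only shrinks the feasible set, which still contains $\mathcal M$. ∎
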